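# When Behavioral Shaping Helps

Claude

*Autonomous unpublished manuscript*

### Abstract

In shaped search, an agent looks for a point of a rare target concept with the help of $k$ nested concepts, each keeping at least a $\gamma$ fraction of the measure of its predecessor. Chhabra, Jacobs and Štefankovič showed that $O(k)$ membership queries suffice for several geometric classes, but not for unions of two intervals. We determine which classes of finite VC dimension can be shaped under every measure. The only obstruction is a combinatorial abstraction of the two-interval example, which we call a trap. Without large traps, a deterministic agent succeeds with a bounded number of queries to each oracle. With large traps, $\Omega(\gamma^{-k})$ queries are needed, as in blind sampling, even by a randomized agent that holds all the oracles at once. For agents confined to the support of the measure, a single integer $s$ determines the cost. Up to logarithmic factors, it is $s$ per oracle with simultaneous access and at most $s^2$ with sequential access, and the square can be necessary. Finally, we show that deterministic agents for convex bodies need exponentially many queries in the dimension.

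**Keywords:** behavioral shaping, membership queries, VC dimension, active learning

## 1. Introduction

A behavior that almost never occurs spontaneously cannot be taught by waiting for it and rewarding it. Trainers instead reward a loose approximation and then tighten the criterion. Chhabra et al. (2007) turned this practice into a query problem, in which the criteria are nested concepts presented one after another as membership oracles. Under Lebesgue measure they gave efficient agents for intervals, rectangles, ellipsoids of bounded eccentricity and convex bodies. They also showed that shaping fails for unions of two intervals.

Our aim is to explain what separates these cases. As in PAC learning, we ask for guarantees that hold under every measure. We characterize the VC classes that admit such guarantees, and we find that shaping is all or nothing. Either it reduces the cost from exponential to at most linear, or under some measures it saves only a constant factor. Neither randomness nor the right to revisit old oracles affects which alternative holds.

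The closest earlier characterizations come from active learning. The star number (Hanneke and Yang, 2015) and the inference dimension (Kane et al., 2017) separate logarithmic from linear query complexity when the queries concern the given sample. Our problem differs in two respects. First, the concept changes over time. Intervals and unions of two intervals both have infinite star number, and what distinguishes them is whether a visible part can be withdrawn gradually while a hidden part stays. Second, our agent may query points outside the support of the measure.

Queries outside the sample are treated through certificates by Hegedűs (1995) and Kontonis et al. (2024), and are studied in active learning by Wang and Dughmi (2026). Hanneke et al. (2026) characterize one-sided learning with membership queries on finite domains. These works concern one fixed target.

The maintenance of a set known to contain the current concept comes from the Inner-Outer algorithm of Chhabra et al. (2007). Our agents tighten this set by considering all consistent *chains* of concepts, which can exclude points that no single oracle excludes.

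Section 2 gives the definitions and results. Section 3 examines geometric classes. Sections 4 and 5 prove the two halves of the characterization. Section 6 treats agents confined to the support, and Section 7 treats convex bodies. Section 8 lists open problems.

## 2. A Distribution-free Model of Shaping

Let $\mathcal C$ be a class of subsets of $X$. Except in Theorem 2.8, a *measure* is a finitely supported probability measure $\mu$ on $X$, known to the agent.

**Definition 2.1** Let $\gamma\in(0,1)$ and $S_0=X$. Concepts $S_1\supseteq\dots\supseteq S_k$ form a *$\gamma$-shaping sequence* if $\mu(S_t)\ge\gamma\mu(S_{t-1})$ for all $t$. An agent may query arbitrary points of $X$ and must output a point of $S_k\cap\operatorname{supp}\mu$. A *sequential* agent receives the oracles in order, cannot go back, and learns $k$ only on reaching the last oracle. A *simultaneous* agent knows $k$ and may query any oracle at any time.

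The sequential agent is that of Chhabra et al. (2007), except that its output must lie in the support. Without this requirement, adding one null point to every concept would trivialize the problem. For classes containing all singletons the requirement can be dropped (Remark 1). Randomized agents have countably many coin outcomes.

Finite support costs little generality. Given an arbitrary probability measure and an upper bound on $k$, draw a large unlabeled sample. With high probability a given $\gamma$-shaping sequence is $\gamma/2$-shaping for the empirical measure, and our bounds do not depend on the size of the support.

**Definition 2.2** A chain of concepts $C_1\supseteq\dots\supseteq C_{m+1}$ has *ladder* $y=(y_1,\dots,y_m)$ if $y_j\in C_j\setminus C_{j+1}$ for all $j$. An *$(m,n)$-frame* is a pair $(y,x)\in X^m\times X^n$. A chain with ladder $y$ has *type* $i$ if

$$x_i\in C_{m+1}\qquad\text{and}\qquad x_l\notin C_1\ \text{ for all } l\ne i .$$

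A *fan* on the frame consists of one chain $(C^i_j)_j$ of each type $i\in[n]$.

The ladder is the visible part that is withdrawn, and $x_i$ is the hidden part that stays. We also need to express that queries reveal little about $i$.

Suppose that $\mathcal C$ has finite VC dimension $v$. Its dual VC dimension is the largest number of concepts for which all membership patterns occur. This is also finite (Assouad, 1983), and we fix an integer upper bound $w\ge1$ for it.

**Definition 2.3** A point *splits* a fan if, for some $j$, it lies in more than $w$ of the sets $C^1_j,\dots,C^n_j$ and outside more than $w$ of them. A frame is an *$N$-trap* if, for every set $Q$ of at most $N$ points, it has a fan that no point of $Q$ splits. The class has *large traps* if for all $m,n,N$ some $(m,n)$-frame is an $N$-trap.

### 2.1 Our Results

Blind sampling succeeds with probability at least $1-1/e$ using $\lceil\gamma^{-k}\rceil$ queries. Our main theorem says exactly when one can do substantially better.

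**Theorem 2.4** *Let $\mathcal C$ have finite VC dimension.*

1. *If $\mathcal C$ does not have large traps, then for every $\gamma$ there is a number $q$ such that, under every measure, a deterministic sequential agent solves the $\gamma$-shaped search problem with at most $q$ queries to each oracle.*
2. *If $\mathcal C$ has large traps, then for every $\gamma$ and $k$ there is a measure under which every randomized simultaneous agent with success probability at least $1/2$ needs at least*
$$\frac{(1-\gamma)\gamma^{-k}-2}{2w}$$
*queries in the worst case.*

Suppose, for instance, that for a single $\gamma$ and a single $k$ the bound in part 2 can be beaten under every measure. Then the class can be shaped deterministically with $O(k)$ queries at every rate $\gamma$.

**Proposition 2.5**

1. *For intervals, and for halfplanes restricted to any subset of $\mathbb R^2$, no $(1,4)$-frame has a fan.*
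2. *Axis-parallel rectangles in $\mathbb R^d$ do not have large traps.*
3. *Rectangles in $\mathbb R^d$ for $d\ge2$, and halfspaces restricted to the unit ball of $\mathbb R^3$, have fans for all $m$ and $n$.*
4. *Unions of two intervals, triangles in $\mathbb R^2$, and ellipsoids in $\mathbb R^3$ have large traps.*

The assumption on the VC dimension cannot be removed.

**Proposition 2.6** *There is a class for which the worst-case cost of $1/2$-shaped search with success probability $1/2$ is $\Theta(2^{k/2})$.*

Chhabra et al. (2007) asked when sequential and simultaneous access are equivalent, and proposed applying shaping to active learning. Theorem 2.4 gives a qualitative equivalence. For a *pool agent*, which like an active learner queries only points of the support, we obtain a nearly exact answer.

The *fan number* $s$ of $\mathcal C$ is the supremum of those $n$ for which some $(\lceil\log_2n\rceil,n)$-frame has a fan. In the next theorem, agents never err, and the cost per oracle is the expected total number of queries divided by $k$.

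**Theorem 2.7** *Let $\gamma=1/2$, and let $\mathcal C$ be any class with $s\ge2$.*

1. *If $s=\infty$, then for every $k$ some measure forces simultaneous pool agents to make $\Omega(2^k)$ queries. If $s<\infty$, some measure forces $\Omega(s/\log s)$ queries per oracle.*
2. *If $s<\infty$, then under every measure a simultaneous pool agent needs only $O(s\log s)$ queries per oracle, and a sequential pool agent only $O(s^2\log s)$.*
3. *For every $\ell\ge2$ there are a class with $s\le2^{\ell+1}$ and a measure for which sequential agents need $\Omega(4^\ell/\ell^2)$ queries per oracle.*

The table gives the resulting total costs for $\gamma=1/2$ and the worst measure.

| Class | Arbitrary queries | Pool queries |
|---|---|---|
| Intervals, halfplanes | $O(k)$ | $O(k)$ |
| Rectangles, fixed $d\ge2$ | $O(k)$ | $\Theta(2^k)$ |
| Two intervals, triangles, ellipsoids in $\mathbb R^3$ | $\Theta(2^k)$ | $\Theta(2^k)$ |

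Our last result returns to Lebesgue measure and a starting set $S_0$ that is a ball. It answers Question 8 of Chhabra et al. (2007) negatively, in both of its versions.

**Theorem 2.8** *Fix $\gamma\in(0,1)$ and let $d$ be sufficiently large.*

1. *Every deterministic agent for convex bodies in $\mathbb R^d$ makes at least $e^{d/200}$ queries on some $\gamma$-shaping sequence of length $O(d)$.*
2. *If $\gamma\le1/12$, every deterministic agent for centrally symmetric convex bodies makes at least $e^{\sqrt d/10}$ queries on some sequence of length one.*

We use two standard facts.

- A family of VC dimension $v$ has at most $(M+1)^v$ traces on $M$ points (Sauer, 1972).
- Every discrete distribution has an *$\varepsilon$-approximation* for such a family, of size bounded in terms of $v$ and $\varepsilon$. This is a multiset in the support on which the frequency of each set is within $\varepsilon$ of its probability (Vapnik and Chervonenkis, 1971).

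## 3. Fans and Traps in Geometric Classes

**Proof of Proposition 2.5:**

*Part 1.* On the line, two of the $x_i$ lie on the same side of $y_1$. An interval containing $y_1$ and the farther one contains the nearer one, so there is no fan.

For halfplanes, the set $C^i_2$ shows that $x_i$ is a vertex of the convex hull of the five points. The set $C_1^i$ shows that the segment $y_1x_i$ misses the hull of the other three. By Carathéodory's theorem, $y_1$ is then outside the hull of the $x_i$. The points therefore form a convex pentagon. But a diagonal from $y_1$ crosses the segment joining the two neighbors of $y_1$, a contradiction.

*Part 2.* Take $m=1$ and $n=4dw+2$. Let $Q$ consist of the $dn$ projections of the $x_i$ onto the axis-parallel lines through $y_1$. Consider a fan that $Q$ does not split.

On each of the $2d$ half-lines from $y_1$, the traces of the $C_1^i$ on $Q$ are ordered by inclusion. The $(w+1)$-st smallest and the $(w+1)$-st largest coincide, since a point in their difference would split the fan. After discarding at most $4dw$ indices, we are left with two rectangles having the same trace on $Q$.

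A rectangle containing $y_1$ contains $x_l$ exactly when it contains all the projections of $x_l$. So these two rectangles contain the same points $x_l$, although their types differ. This is a contradiction.

*Part 3.* For rectangles it suffices to work in the plane. Put $x_i=(i,n+1-i)$ and $y_j=(j-m-1,j-m-1)$ for $j\le m+1$. Let $C_j^i$ have opposite corners $y_j$ and $x_i$.

For halfspaces, let the $x_i$ be distinct unit vectors orthogonal to $e_3$. Choose $0<t_1<\dots<t_{m+1}=1$ with $t_1>\max_{i\ne l}\langle x_i,x_l\rangle$. Put $y_j=t_je_3$ and $C_j^i=\{p:\langle p,x_i+e_3\rangle\ge t_j\}$.

*Part 4.* Write $a_j=m+2-j$, fix a finite set $Q$, and let $\delta>0$ be sufficiently small in terms of $Q$ and $n$.

- For two intervals, take $y_j=-a_j$, $x_i=i$ and $C_j^i=[-a_j,0]\cup[i,i+\delta]$.
- For triangles, take $y_j=(0,-a_j)$, $x_i=(i,0)$ and $C_j^i=\{p:-a_j\le p_2\le-\delta|p_1-i|\}$.
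- For ellipsoids, take $y_j=a_je_3$ and $x_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n,0)$. Let $C_j^i$ be centered at the origin, with semiaxes $1$ along $x_i$, $a_j$ along $e_3$, and $\delta$ in the remaining direction.

In each case, for every $j$, a point of $Q$ lies either in all the $C_j^i$ or in at most one of them. ■

## 4. Traps Force Blind Search

We first turn a frame into a measure, following the two-interval construction of Chhabra et al. (2007).

**Lemma 4.1** *Suppose that a $(k-1,n)$-frame has a fan and $n\le\lceil(1-\gamma)\gamma^{-k}\rceil$. There is a measure on the points of the frame for which every chain of type $i$ is a $\gamma$-shaping sequence whose only solution is $x_i$.*

**Proof:** The existence of a fan implies that the points are distinct. Give each $x_i$ weight $1$, and give $y_j$ weight $\gamma^{j-k}-\gamma^{j+1-k}$. In a chain of any type, $C_j$ has weight $\gamma^{j-k}$. The total weight is $\gamma^{1-k}+n-1\le\gamma^{-k}$. Now normalize. ■

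A trap defeats only a bounded set of queries, whereas a randomized agent may have infinitely many possible queries. Finite VC dimension closes this gap.

**Lemma 4.2** *For all $m,n,q$ and $\delta>0$ there is an $N$ with the following property. If an $(m,n)$-frame is an $N$-trap, then every randomized algorithm making at most $q$ queries names the type of some chain with probability at most $(1+wq)/n+\delta$.*

**Proof:** The algorithm is a distribution over decision trees of depth at most $q$. For each chain $h$ that has a type, let $G_h$ be the set of trees that are correct on $h$.

Any $M$ trees mention at most $M2^q$ points. The sets $G_h$ therefore have at most $n(M2^q+1)^{v(m+1)}$ traces on these trees. Hence their VC dimension is bounded in terms of $m,n,q,v$. They have a $\delta$-approximation consisting of at most $R$ trees, where $R$ depends on neither the frame nor the algorithm.

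Put $N=R2^q$, and take a fan that is not split by any point mentioned in these trees. Every query in them has an answer shared by all but $w$ chains of the fan. Following these answers, we find in each tree a leaf reached by all but $wq$ chains. Each tree is thus correct on at most $1+wq$ of the $n$ chains.

By averaging, some chain $h$ is handled correctly by at most a $(1+wq)/n$ fraction of the selected trees. The probability of $G_h$ exceeds this fraction by at most $\delta$. ■

**Proof of part 2 of Theorem 2.4:** Let $n=\lceil(1-\gamma)\gamma^{-k}\rceil$, and let $q$ be the largest integer strictly below the stated bound. We may assume $q\ge0$. Since $(1+wq)/n<1/2$, we can choose $\delta$ with $(1+wq)/n+\delta<1/2$.

Take $N$ from Lemma 4.2, a $(k-1,n)$-frame that is an $N$-trap, and the measure of Lemma 4.1. A successful agent names the type of the chain, so $q$ queries do not suffice. ■

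**Remark 1** If $\mathcal C$ contains all singletons, present $\{x_i\}$ in place of $C_k$. The measure of the last set is unchanged, and a query to it can be simulated with at most one query to $C_k$. The lower bound then also holds for agents allowed to output points outside the support.

## 5. An Agent for Classes without Large Traps

Fix $m,n,N$ such that no $(m,n)$-frame is an $N$-trap. Deleting the last ladder point and the last set of each chain preserves traps, so we may assume $m,N\ge1$. In this section, *bounded* means bounded in terms of $m,n,N,v,w,\gamma$.

The absence of traps concerns only $n$ points at a time. We need queries that make progress on a whole distribution, and we obtain them by averaging the splitting sets over random frames. The following lemma is proved in the appendix.

**Lemma 5.1** *Let $M\ge n$, and let $\mathcal D$ be a family with at most $G$ traces on any $M$ points. Draw $x_1,\dots,x_n$ independently from a measure $\rho$. The probability that some $D\in\mathcal D$ with $\rho(D)\le1/(2M)$ contains $x_i$ for more than $w$ indices $i$ is at most $2G(n/M)^{w+1}$.*

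**Lemma 5.2** *For every $y\in X^m$ and every measure $\rho$ there is a set $P$ of bounded size with the following property. Let $V$ be any family of chains with ladder $y$ such that*

- *$\rho(C_1)\le1/(4n^2)$ for every chain in $V$, and*
- *for each $j$, the trace $C_j\cap P$ is the same for all chains in $V$.*

*Then the union $W$ of the last sets of the chains in $V$ satisfies $\rho(W)\le1-1/(4n)$.*

**Proof:** Choose $M\ge n$ so large that
$$4(m+1)(M+1)^w(n/M)^{w+1}\le1/4,$$
and put $\eta=1/(8MN(m+1))$.

For each $x\in(\operatorname{supp}\rho)^n$, the frame $(y,x)$ is not an $N$-trap. So there is a list $Q(x)$ of $N$ points such that every fan on $(y,x)$ is split by one of them. Let $\nu$ be the distribution of a uniformly random entry of $Q(x)$, where $x\sim\rho^n$. Let $P$ be an $\eta$-approximation of $\nu$ for the symmetric differences of pairs of concepts. These have bounded VC dimension, so $P$ has bounded size.

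Suppose that $\rho(W)>1-1/(4n)$. Fix a reference chain $(C_j^*)_j$ in $V$. For each $z\in W\cap\operatorname{supp}\rho$, choose a chain $(C_j^z)_j$ in $V$ whose last set contains $z$. For $p\in X$ and $j\le m+1$, define
$$D(p,j)=\{z\in W\cap\operatorname{supp}\rho:\ p\in C_j^z\,\triangle\,C_j^*\}.$$
Since $C^z_j$ and $C_j^*$ agree on $P$, their symmetric difference has $\nu$-measure at most $\eta$. Averaging over $z$ gives
$$\mathbb E_{p\sim\nu}\,\rho(D(p,j))\le\eta.\tag{1}$$
By Sauer's bound for the dual class, the sets $D(p,j)$ have at most $2(m+1)(M+1)^w$ traces on any $M$ points.

Now draw $x\sim\rho^n$ and consider four events.

1. Some $x_i$ lies outside $W$. This has probability less than $1/4$.
2. For some $i\ne l$, we have $x_i\in W$ and $x_l\in C_1^{x_i}$. This has probability less than $n^2/(4n^2)=1/4$.
3. For some $p\in Q(x)$ and some $j$, we have $\rho(D(p,j))>1/(2M)$. By (1) and Markov's inequality, this has probability at most $2MN(m+1)\eta=1/4$.
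4. Some $D(p,j)$ of measure at most $1/(2M)$ contains $x_i$ for more than $w$ indices $i$. By Lemma 5.1, this has probability at most $1/4$.

Some $x$ avoids all four events. Because it avoids the first two, the chains $(C_j^{x_i})_j$ form a fan on $(y,x)$. Because it avoids the last two, for each $p\in Q(x)$ and each $j$, at most $w$ of the sets $C_j^{x_i}$ differ from $C_j^*$ at $p$. No point of $Q(x)$ splits this fan, contrary to the choice of $Q(x)$. ■

We iterate the lemma in a procedure $\mathrm{Shrink}(U,b,y)$, where $U\subseteq\operatorname{supp}\mu$ and $b>0$. It has oracle access to a chain of $m+1$ sets. While $\mu(U)>4n^2b$, it does the following.

1. Take $P$ from Lemma 5.2 for $\rho=\mu(\cdot\mid U)$, and query $P$ at all $m+1$ oracles.
2. Let $V$ consist of the chains with ladder $y$ and $\mu(C_1)\le b$ that fit the answers.
3. Replace $U$ by its intersection with the union of their last sets.

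The lemma applies because $\rho(C_1)\le b/\mu(U)$. If initially $\mu(U)\le\lambda b$, the procedure stops within $\lceil4n\ln\lambda\rceil$ rounds, whatever the answers are. It returns a set of measure at most $4n^2b$. If the true chain has ladder $y$ and $\mu(C_1)\le b$, no point of its last set is ever removed from $U$.

Two tasks remain. The agent must find a ladder, and it must query each oracle before knowing what that ladder will be. Put
$$\lambda=8n^2\gamma^{-m},\qquad\varepsilon=\frac{\gamma^m}{8m\lambda}.$$

> **Input:** the current oracle, called $C_1$, and a set $U\subseteq\operatorname{supp}\mu$.
>
> **Assume:** $C_1\cap\operatorname{supp}\mu\subseteq U$ and $\mu(U)\le\lambda\mu(C_1)$.
>
> 1. Let $E$ be an $\varepsilon$-approximation of $\mu(\cdot\mid U)$ for $\mathcal C$. Query $E$. If a fraction $f$ is accepted, put $b=(f+\varepsilon)\mu(U)$.
> 2. Let $Z$ contain every point that $\mathrm{Shrink}(U,b,y)$ can query, for any $y\in E^m$ and any answers. Query $Z$.
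> 3. For $j=1,\dots,m$, advance through the oracles, querying $E$ at each, until some $y_j\in E\cap C_j$ is rejected. Call that oracle $C_{j+1}$ and query $Z$ there.
> 4. Compute $\mathrm{Shrink}(U,b,y)$ from the stored answers. Start the next phase with its output and the oracle $C_{m+1}$.
>
> On reaching the last oracle, output an accepted point of $E$ and stop.

**Algorithm 1:** One phase of the deterministic agent.

**Proof of part 1 of Theorem 2.4:** The first phase starts with $S_1$ and $U=\operatorname{supp}\mu$. Its assumption holds because $\lambda\ge1/\gamma$.

Consider a phase whose assumption holds, and write $p_j=\mu(C_j)/\mu(U)$. The set immediately preceding $C_{j+1}$ in the shaping sequence has the same trace on $E$ as $C_j$. Therefore $p_{j+1}\ge\gamma(p_j-2\varepsilon)$. Since $p_1\ge1/\lambda$, every $C_j$ reached in the phase satisfies
$$p_j\ \ge\ \gamma^mp_1-2m\varepsilon\ \ge\ \tfrac34\gamma^mp_1\ >\ \varepsilon.\tag{2}$$
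Thus $E$ meets every $C_j$, and hence every concept encountered in the phase. The agent has a valid output whenever the last oracle arrives.

Next,
$$\mu(C_1)\le b\le(1+2\varepsilon\lambda)\mu(C_1)\le\tfrac54\mu(C_1).$$
In particular $\mu(U)\le\lambda b$. For each $y$, Shrink is therefore a decision tree of bounded depth. As $E$ has bounded size, so does $Z$.

The set $U'$ computed in step 4 contains $C_{m+1}\cap\operatorname{supp}\mu$. By (2),
$$\mu(U')\le4n^2b\le5n^2\mu(C_1)\le\tfrac{20}3n^2\gamma^{-m}\mu(C_{m+1})\le\lambda\mu(C_{m+1}).$$
The assumption therefore holds for the next phase. Each oracle belongs to at most two phases, and receives at most $|E|+|Z|$ queries in each. ■

## 6. Pool Agents and the Order of the Oracles

**Proof of part 1 of Theorem 2.7:** Take a fan on a $(k-1,n)$-frame with $n\le2^{k-1}$, and the measure of Lemma 4.1. Present the chain of a uniformly random type $i$.

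Answers at ladder points do not depend on $i$, and a query at $x_l$ reveals only whether $l=i$. With $q$ queries the agent succeeds with probability at most $(q+1)/n$. An agent that never errs thus makes $\Omega(n)$ queries in expectation.

For finite $s$, take $n=s$ and $k=\lceil\log_2s\rceil+1$. If $s=\infty$, deleting chains and ladder points gives fans of every size, and we take $n=2^{k-1}$. ■

For the upper bounds, put $n=s+1$ and $m=\lceil\log_2n\rceil$. Then no $(m,n)$-frame has a fan.

Let $U\subseteq\operatorname{supp}\mu$, let $D$ be a concept, and let $y\in X^m$. To *prune* $U$, draw $B$ independent probes from $\mu(\cdot\mid U)$ and query them at $D$. Keep a point $z\in U$ if it lies in the last set of some chain with ladder $y$ whose first set contains no rejected probe. If a chain with ladder $y$ starts at $D$, no point of its last set is removed.

The next estimate is a leave-one-out argument of the kind used by Kane et al. (2017).

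**Lemma 6.1** *For fixed $U,D,y$, the pruned set $U'$ satisfies $\mathbb E\,\mu(U')\le\mu(D)+n\mu(U)/B$.*

**Proof:** Draw $B+1$ points. Call one a survivor if it lies outside $D$ and is kept when the other $B$ serve as probes. The chains witnessing this form a fan on the survivors, so there are fewer than $n$ survivors. By symmetry the last point is a survivor with probability at most $n/B$. This probability equals $\mathbb E\,\mu(U'\setminus D)/\mu(U)$. ■

**Proof of part 2 of Theorem 2.7:** Both agents maintain a set $U$, initially $\operatorname{supp}\mu$, containing all support points of the current concept. They find ladders by following a few random points, much as in nested sampling (Skilling, 2006).

Put $D_1=S_1$. At $D_j$, the agent draws $m+1$ independent points from $\mu(\cdot\mid D_j)$ by rejection sampling from $U$. This takes $(m+1)\mu(U)/\mu(D_j)$ queries in expectation. It queries these points at successive oracles until one of them, $y_j$, is rejected. That oracle is $D_{j+1}$. The agent thus ends with points of $S_k$.

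Put $r_j=\mu(D_j)/\mu(D_{j+1})$. Any ratio involving a set $D_j$ that is never reached is defined to be zero.

If $r_j>2u$ with $u\ge1$, all $m+1$ points lie in the first concept of the sequence having measure below $\mu(D_j)/u$. Given the past, this has probability at most $u^{-m-1}$. Integrating over $u$,
$$\mathbb E[r_j\mid\text{past}]\le\kappa:=2(1+1/m).$$
Put $\Lambda=\kappa^m$, so that $\Lambda\le e2^m=O(s)$.

*The simultaneous agent.* On reaching $D_j$ with $j>m$, the agent prunes $U$ using $D=D_{j-m}$, the ladder $(y_{j-m},\dots,y_{j-1})$, and $B=\lceil2n\kappa\rceil$.

Let $\lambda_j=\mu(U)/\mu(D_j)$ after any pruning at $D_j$. For $j\le m$ we have $\mathbb E\lambda_j\le\Lambda$. For $j>m$, Lemma 6.1 gives
$$\mathbb E\lambda_j\le\mathbb E[r_{j-m}\cdots r_{j-1}]+\frac nB\,\mathbb E[\lambda_{j-1}r_{j-1}]\le\Lambda+\tfrac12\mathbb E\lambda_{j-1}.$$
Hence $\mathbb E\lambda_j\le2\Lambda$ for all $j$. There are at most $k$ sets $D_j$, so the cost per oracle is $O(B+m\Lambda)=O(s\log s)$.

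*The sequential agent.* At $D_{am+1}$, for $a=0,1,\dots$, the agent draws and queries $B=\lceil2n\Lambda\rceil$ probes. It completes the pruning at $D_{(a+1)m+1}$, when the intervening ladder is known. Given the state at $D_{am+1}$, this ladder and the intervening sets are independent of the probes.

Let $\lambda_a=\mu(U)/\mu(D_{am+1})$ when the probes are drawn. Then $\lambda_0\le2$, and Lemma 6.1 gives
$$\mathbb E\lambda_{a+1}\le\Lambda\Bigl(1+\frac nB\,\mathbb E\lambda_a\Bigr)\le\Lambda+\tfrac12\mathbb E\lambda_a.$$
Thus $\mathbb E\lambda_a\le2\Lambda$. At each intervening $D_j$, the expected value of $\mu(U)/\mu(D_j)$ is at most $2\Lambda^2$. The cost per oracle is $O(B+m\Lambda^2)=O(s^2\log s)$. ■

To show that the square is needed, we let the visible part disclose the location of the hidden part, but always too late.

**Proof of part 3 of Theorem 2.7:** Put $L=2\ell^2$ and $\sigma(t)=t-\lceil t/\ell\rceil$. The space consists of *leaves* $b\in\{0,1\}^L$ and *markers* $(u,a)$, where $0\le u\le L$ and $a\in\{0,1\}^{\sigma(u)}$. For a leaf $b$ and $0\le t\le L+1$, the concept $C(t,b)$ contains

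- the leaves agreeing with $b$ on the first $\sigma(t)+2\ell$ bits, and
- the markers $(u,a)$ with $u\ge t$ and with $a$ agreeing with $b$ on the first $\sigma(t)$ bits.

In particular $C(L+1,b)=\{b\}$. An inclusion $C(t',b')\subseteq C(t,b)$ implies $t'\ge t$ and $C(t,b)=C(t,b')$. Every chain with a ladder therefore has the form $(C(t_j,b))_j$ with $t_1<t_2<\cdots$.

*The fan number.* Consider a fan with $m=\ell+2$ and $n\ge2$. In each chain, increase $t_1$ to the last time at which $y_1\in C(t_1,b)$. This preserves its type. The first sets of the chains are pairwise incomparable, whereas the concepts containing a given leaf are nested. So $y_1$ is a marker.

In each chain, the string carried by $y_m$ agrees with $b$ on the first $\sigma(t_m)$ bits, and $t_m\ge t_1+\ell+1$. These bits determine whether $y_1\in C(t,b)$ for $t\le t_1+1$. Hence $t_1$ is the same in all chains.

Moreover $\sigma(t_m)\ge\sigma(t_1)+\ell-1$. Of the $\sigma(t_1)+2\ell$ bits that determine the first set, at most $\ell+1$ remain free. Thus $n\le2^{\ell+1}$. Since longer ladders can be truncated, $s\le2^{\ell+1}$.

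*The measure.* Give weight $1$ to leaves and to markers with $u=L$. Give weight $2^{L-u-1}$ to markers with $u<L$ and $\ell\mid u$, and weight zero to the others. The total weight is $2^{L+1}$.

For $t\le L$, the markers of $C(t,b)$ weigh $2^{L-t}$ and its leaves weigh $2^{\sigma(L)-\sigma(t)}$. After normalization, $C(0,b),\dots,C(L+1,b)$ is a $1/2$-shaping sequence.

*The lower bound.* Choose $b$ uniformly. Run a sequential agent, answering marker queries correctly and all leaf queries negatively. While it is at $C(t,b)$, its behavior depends only on its coins and the first $\sigma(t)$ bits of $b$. Each query is therefore answered incorrectly with probability at most $4^{-\ell}$, and the output is correct with probability at most $4^{-\ell}$.

The true run agrees with this one until an incorrect answer occurs. So the agent succeeds within $q$ queries with probability at most $(q+1)4^{-\ell}$. It needs $\Omega(4^\ell)$ queries in expectation, on $2\ell^2+2$ oracles. ■

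## 7. Deterministic Agents for Convex Bodies

The first proof develops the convex-hull adversary of Elekes (1986) and Bárány and Füredi (1987). The second follows the weak-net argument of Matoušek (2002).

We use Urysohn's inequality (see Schneider, 2014): if the support function of a convex body has mean $h$ on the unit sphere, then its volume is at most that of a ball of radius $h$. We also use the bound $\mathbb E\,e^{t\langle u,p\rangle}\le e^{t^2|p|^2/(2d)}$ for $u$ uniform on the unit sphere or in the unit ball.

**Proof of part 1 of Theorem 2.8:** Let $S_0$ be the unit ball $B$, and put $k=1+\lceil d\ln4/\ln(1/\gamma)\rceil$. Answer as if $S_t=B$ for $t<k$, and answer every query to $S_k$ negatively. Stop when the agent halts or has made $\lceil e^{d/200}\rceil$ queries. We construct a shaping sequence that is consistent with these answers and whose target misses any output.

Let $P$ consist of the origin and the points of $B$ that were queried or output. Since $|P|(2/3)^d<1$, some $z\in\frac34B$ is at distance greater than $1/2$ from $P$. Put
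$$H=z+\tfrac14B,\qquad K=\operatorname{conv}(P\cup H),\qquad T=K\cap(z+\tfrac12B).$$
The bodies $(1-\theta)B+\theta K$ decrease continuously from $B$ to $K$, and all contain $P$. As $\operatorname{vol}K\ge4^{-d}\operatorname{vol}B$, we can select from them a $\gamma$-shaping sequence with $S_{k-1}=K$. Set $S_k=T$, which misses $P$. It remains to show that $\operatorname{vol}T\ge\gamma\operatorname{vol}K$.

The body $K$ is the union of the sets $K_\theta=(1-\theta)H+\theta\operatorname{conv}P$ over $\theta\in[0,1]$. Points of $K_\theta$ lie within $1/4+3\theta/2$ of $z$, so $K_\theta\subseteq T$ for $\theta\le1/6$. Hence $K\setminus T$ is covered by the sets $K_\theta+\frac2dB$, where $\theta$ ranges over the multiples of $1/d$ in $[1/6,1]$.

The support function of $\operatorname{conv}P$ has mean at most $\sqrt{2\ln|P|/d}\le1/8$. That of each covering set therefore has mean at most $\frac14-\frac1{48}+\frac2d$. By Urysohn's inequality,
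$$\operatorname{vol}(K\setminus T)\le d\Bigl(\frac{11}{12}+\frac8d\Bigr)^d\operatorname{vol}H\le(1-\gamma)\operatorname{vol}K$$
for large $d$. ■

**Proof of part 2 of Theorem 2.8:** Let $S_0=\sqrt d\,B$ and $r=d^{1/4}$. Answer negatively for up to $\lceil e^{\sqrt d/10}\rceil$ queries, and let $P$ contain these queries and any output. Since $2|P|e^{-\sqrt d/8}<1$, some unit vector $u$ satisfies $|\langle p,u\rangle|\le|p|/(2r)$ for all $p\in P$.

Let $T$ consist of the points $x\in S_0\cap(2u-S_0)$ such that $\frac12\le\langle x,u\rangle\le\frac32$ and
$$|\langle x-u,p/|p|\rangle|\le r-2\qquad\text{for all }p\in P\text{ with }|p|\ge r.$$
This set is convex and symmetric about $u$. The condition on $\langle x,u\rangle$ excludes the points of $P$ with $|p|<r$, and the displayed conditions exclude the rest.

Every $x\in S_0$ with $1\le\langle x,u\rangle\le\frac32$ lies in $2u-S_0$. As $d\to\infty$, the fraction of $S_0$ occupied by such points tends to the standard Gaussian measure of $[1,\frac32]$, which exceeds $0.09$. The displayed conditions remove a fraction at most $2|P|e^{-(r-3)^2/2}=o(1)$. Hence $\operatorname{vol}T\ge\operatorname{vol}S_0/12$. ■

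## 8. Discussion and Future Work

For VC classes, shaping fails under some measures for exactly one reason: part of a concept can stay hidden while the rest is gradually withdrawn. When this cannot happen, a deterministic agent follows arbitrarily long sequences at a constant cost per step.

Our results concern queries, and we have not bounded running times. The constant in Theorem 2.4 is also large, because Algorithm 1 prepares for every possible ladder and every possible answer.

**Question 1** *With arbitrary queries, how much larger can the best sequential constant be than the best simultaneous one?*

The characterization is a statement about all measures together, and it does not decide the problem for a single measure. Triangles have large traps, yet they can be shaped under Lebesgue measure.

**Question 2** *Is there a comparable description of the classes that can be shaped under a fixed measure?*

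## Appendix A.

### A.1 Small Sets Contain Few Sample Points

**Proof of Lemma 5.1:** We use double sampling, as in Haussler and Welzl (1987). Draw $M-n$ further points. If a set $D$ as in the statement exists, fix one. It avoids all the new points with probability at least $1/2$. In that case, its trace on the $M$ positions has at least $w+1$ elements and lies within the first $n$ positions.

Condition on the $M$ points and order them randomly. A fixed trace with at least $w+1$ elements falls within the first $n$ positions with probability at most $(n/M)^{w+1}$. A union bound over the at most $G$ traces finishes the proof. ■

### A.2 An Intermediate Rate

**Proof of Proposition 2.6:** The space is a disjoint union of blocks, one for each perfect square $n$. A block contains points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, and a point $z_A$ for each $A\subseteq[n]$ with $|A|\le\sqrt n$. Its concepts are
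$$\{x_i\}\cup\{y_l:l\ge j\}\cup\{z_A:i\notin A\},\qquad i\in[n],\ j\in[n+1].$$

For the lower bound, let $k$ be large and let $n$ be the largest square not exceeding $2^{k-1}$. Apply Lemma 4.1 to the chains obtained by fixing $i$ and taking $j=1,\dots,k$. Each query has an answer shared by all but $\sqrt n$ types. For a uniformly random type, $q$ queries succeed with probability at most $(1+q\sqrt n)/n$. Thus $q=\Omega(2^{k/2})$.

For the upper bound, draw $2^k$ points without querying them. With probability at least $1-1/e$, one lies in $S_k$. At most two blocks have measure at least $1/2$, and one of them contains $S_k$. Search each such block as follows, using only the last oracle and verifying every candidate.

- Among the sampled points $y_l$, query the one with the largest index.
- Divide the indices of the sampled points $x_l$ into groups of size at most $\sqrt n$. At most $\lceil\min(n,2^k)/\sqrt n\rceil\le\lceil2^{k/2}\rceil$ groups are needed. Test each group $A$ by querying $z_A$, and use binary search in the group containing $i$.
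- Query one sampled point $z_A$, if there is one. If it is rejected, then $i\in A$. Partition $A$ according to the first sampled point $z_{A'}$, if any, that each index would accept. Every subset of $A$ can be tested, so binary search finds the part containing $i$ with $O(k)$ queries.

This finds a sampled point of $S_k$ whenever one exists, using $O(2^{k/2})$ queries. ■

## References

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2:319–326, 1987.

M. Chhabra, R. A. Jacobs, and D. Štefankovič. Behavioral shaping for geometric concepts. *Journal of Machine Learning Research*, 8:1835–1865, 2007.

G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete & Computational Geometry*, 1:289–292, 1986.

S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

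S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *Proceedings of FOCS*, 2017.

V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. arXiv:2405.07937, 2024.

J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete & Computational Geometry*, 28:45–48, 2002.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

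J. Skilling. Nested sampling for general Bayesian computation. *Bayesian Analysis*, 1(4):833–859, 2006.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.
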